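# Weighted Sparse Decomposition with Random Signed Weights: Polynomial-Time Recovery for Every Dictionary with a Small Null Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted $\ell_0$ minimization uses prior information to select a solution of an underdetermined linear system, and atoms that are probably active receive negative weights. The problem is NP-hard, and with negative weights its $\ell_1$ and $\ell_2$ relaxations can be unbounded. In this paper, we consider noiseless rational systems with $m$ unknowns and a null space of dimension $d$. The weights are bounded, independent, noisy indicators of the support, with bias $\gamma$ and a common mean on the support. The matrix, the support and the amplitudes are arbitrary. We give a randomized polynomial-time algorithm which, with high probability, finds a solution whose support is wrong in $O(\sqrt{md}\log^2 m/\gamma)$ places. If the number of nonzero entries is below the spark by more than this amount, the algorithm recovers the signal and solves the weighted $\ell_0$ problem exactly. For full-spark matrices, fixed $\gamma$ and $d=o(m/\log^4 m)$, this asymptotically doubles the classical half-spark bound. Non-negative weights computed from the same information cannot do so in general. Under the hypergraphic planted clique conjecture, no polynomial-time algorithm improves the support error by a power of $m$. An application to classification with noisy labels is also given.**

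***Index Terms*—Weighted sparse decomposition, negative weights, spark, side information, Forster transform, subspace classification**

## I. Introduction

Sparse decomposition, error correction and robust regression all require choosing one solution of a linear system

$$\mathbf{As}=\mathbf b, \tag{1}$$

where $\mathbf A$ is an $n$ by $m$ matrix of rank $n<m$, whose columns are called atoms. We write $d=m-n$. The size of a smallest linearly dependent set of atoms is denoted by $\mathrm{Spark}(\mathbf A)$, and $\mathbf A$ has full spark if this size is $n+1$. A solution with fewer than $\mathrm{Spark}(\mathbf A)/2$ nonzero entries is the unique sparsest one [1], but finding a sparsest solution is NP-hard [2].

Prior information about the atoms leads to the problem

$$P_{0,\mathbf w}:\quad \min_{\mathbf s}\ \|\mathbf s\|_{0,\mathbf w}\triangleq\sum_{i:\,s_i\ne0}w_i\quad \text{s.t.}\quad \mathbf{As}=\mathbf b. \tag{2}$$

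It was studied in [3], where an atom that is active with probability $p_i$ gets the weight $\ln[(1-p_i)/p_i]$. Delfi et al. [4] noted that this weight is negative for $p_i>1/2$, and extended the half-spark condition to weights of both signs. They also observed that the weighted $\ell_1$ and $\ell_2$ norms may then be unbounded below, and they used a heuristic solver. This leaves two questions. Can negative weights provably recover signals that non-negative weights cannot? Can they do so in polynomial time?

In this paper, we answer both questions positively when the weights come from independent noisy observations of the support. We assume nothing about the coherence, conditioning or distribution of $\mathbf A$, nor about the amplitudes of the signal. Our guarantee is informative when $d$ is smaller than $m$ by a polylogarithmic factor. This is the setting of error correction [5] and regression with many equations per unknown, and not the compressed sensing setting $n\ll m$.

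Earlier efficient methods need either a special matrix or a much larger $m$. Weighted $\ell_1$ minimization with support information has been analyzed for Gaussian and restricted isometry matrices [6], [7]. List-decodable regression tolerates a majority of arbitrary errors without side information, but requires a certifiably anti-concentrated design [8]. For general designs, [9] corrects a randomly located minority of errors from $\tilde O(d^3)$ equations. Noisy support information can also be passed to a halfspace learner [10], [11], because the condition $s_i^2\le0$ is linear in about $d^2/2$ lifted variables. Guarantees obtained in that way need $m$ at least of order $d^2$, whereas ours needs $m$ nearly linear in $d$. Finally, when the solutions of (1) are differences along the edges of a graph, (2) is correlation clustering, for which a noisy model is treated in [12].

Our algorithm borrows the Forster transform [13], [11], outlier scores based on a matrix exponential [14], and scaling by the inverse of a uniform variable [15]. Its analysis borrows two ideas from differential privacy. The first is to charge the information leaked about an item to its probability of being removed [16]. The second is that a stable algorithm cannot overfit [17], [18].

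Section II states the uniqueness, recovery and tightness results and describes the algorithm. Section III gives an application to classification, and Section IV concludes. The main proofs are in the appendix.

## II. Uniqueness and Algorithm

### A. Theory

Fix $\mathbf A$, $\mathbf b$ and an arbitrary solution $\mathbf s^*$ of (1). The weights are drawn afterwards, and we write $\mu_i=\mathbb E\,w_i$. We use the following assumptions:

- H1: The weights are independent and lie in $[-1,1]$. For some $\gamma>0$, we have $\mu_i\ge\gamma$ if $s_i^*=0$ and $\mu_i\le-\gamma$ if $s^*_i\ne0$.
- H2: All indices with $s_i^*\neq0$ have the same mean $\mu_i$, which need not be known.

*Remark 1:* Suppose that each atom carries a flag saying whether it is active, and that the flags are wrong independently with probability $\eta<1/2$. Give weight $-1$ to the atoms flagged as active and $+1$ to the others. Then H1 and H2 hold with $\gamma=1-2\eta$. More generally, let the activity of each atom be observed through the same informative memoryless channel with bounded log-likelihood ratio. The log-odds weights of [3], [4], computed with equal prior odds, then satisfy H1 and H2 after scaling. Indeed, their two means are Kullback–Leibler divergences taken with opposite signs.

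Let $\mathrm{dist}(\mathbf s,\mathbf s^*)$ be the number of indices that lie in exactly one of the two supports. If $\mathbf s\ne\mathbf s^*$ solves (1), then $\mathbf s-\mathbf s^*$ has at least $\mathrm{Spark}(\mathbf A)$ nonzero entries. Hence

$$\mathrm{dist}(\mathbf s,\mathbf s^*)\ge \mathrm{Spark}(\mathbf A)-\|\mathbf s^*\|_0. \tag{3}$$

The first theorem, which is a counting argument, describes what unlimited computation achieves.

*Theorem 1:* Assume H1. With probability at least $1-1/m$, every solution $\mathbf s$ of $P_{0,\mathbf w}$ satisfies

$$\mathrm{dist}(\mathbf s,\mathbf s^*)\le 2(d+1)\ln(4m)/\gamma^2 .$$

In that event, $\mathbf s^*$ is the unique solution whenever $\mathrm{Spark}(\mathbf A)-\|\mathbf s^*\|_0$ exceeds this bound.

The next theorem is our main result.

*Theorem 2:* There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Given rational $\mathbf A$, $\mathbf b$ and $\mathbf w$ satisfying H1 and H2, it returns a solution $\hat{\mathbf s}$ of (1) such that, with probability at least $1-1/m$,

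$$\mathrm{dist}(\hat{\mathbf s},\mathbf s^*)\le \frac{C\sqrt{md}\,\ln^2m}{\gamma}. \tag{4}$$

If moreover

$$\|\mathbf s^*\|_0<\mathrm{Spark}(\mathbf A)-\frac{C\sqrt{md}\,\ln^2m}{\gamma}, \tag{5}$$

then with the same probability $\hat{\mathbf s}=\mathbf s^*$, and this vector is the unique solution of $P_{0,\mathbf w}$.

Unlike the conditions of [3], [4], condition (5) concerns random weights. In return, it has no factor $1/2$ and comes with an algorithm.

*Remark 2:* In regression terms, we observe $\mathbf{Xu}+\mathbf s^*$, where $\mathbf X$ is $m$ by $d$ and its range is the null space of $\mathbf A$. If any $d$ rows of $\mathbf X$ are independent, then $\mathbf A$ has full spark. Under H1 and H2, Theorem 2 then recovers $\mathbf u$ once $d+C\sqrt{md}\ln^2m/\gamma$ of the $m$ equations are correct. An adversary who knows $\mathbf X$ and $\mathbf u$ may choose both the positions and the values of the errors, before the weights are drawn.

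*Remark 3:* Negative weights are indispensable here. Let $\mathbf A$ be rational with full spark, and let $\mathbf h$ be a rational null vector with no zero entry. Form a set $Z$ by including each index independently with probability $\alpha$, and obtain $\mathbf s^*$ from $\mathbf h$ by zeroing the entries in $Z$. Draw flags as in Remark 1. For fixed $\alpha,\eta>0$ and $d=o(m/\log^4m)$, Theorem 2 recovers $\mathbf s^*$ with probability tending to one.

Now let $\mathbf w\ge0$ be any function of $\mathbf A$ and the flags. The solution $\mathbf s^*-\mathbf h$ has support $Z$. So $\mathbf s^*$ can be the unique solution of $P_{0,\mathbf w}$ only if $\sum_{i\in Z}w_i>\frac12\sum_iw_i$. Given the flags, each index is in $Z$ with probability at most $\alpha/\eta$. By Markov's inequality, non-negative weights therefore succeed with probability at most $2\alpha/\eta$, even if (2) is solved exactly. This is arbitrarily small for small $\alpha$.

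The error is of order $d$ in Theorem 1 and of order $\sqrt{md}$ in Theorem 2, up to logarithms and factors of $\gamma$. We show that this gap is unavoidable under the *hypergraphic planted clique (HPC) conjecture* [19]. Fix $r\ge3$ and $\tau\in(0,1/2)$, and consider the random hypergraph on $N$ vertices in which each $r$-set is an edge independently with probability $1/2$. The task is to distinguish it from the same hypergraph with a clique planted on $\lfloor N^{1/2-\tau}\rfloor$ random vertices. The conjecture says that, for every randomized polynomial-time test, the sum of the two error probabilities has lower limit greater than $1/2$.

*Theorem 3:* Assume the HPC conjecture, and fix $\alpha\in(0,1)$ and $\zeta>0$. Consider the rational instances that satisfy H1 and H2 with $\gamma=1/3$ and have $m^\alpha\le d\le2m^\alpha$. No randomized polynomial-time algorithm returns on all of them, with probability at least $2/3$, a solution $\hat{\mathbf s}$ with $\mathrm{dist}(\hat{\mathbf s},\mathbf s^*)\le m^{-\zeta}\sqrt{md}$.

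### B. Algorithm

Let $\mathbf s^0$ be a rational solution of (1), and let the columns of $\mathbf N$ be a rational basis of the null space. Put $D=d+1$, and let $\mathbf v_i\in\mathbb Q^D$ be the $i$th row of $[\mathbf N\,|\,\mathbf s^0]$. The solutions of (1) are the vectors $(\mathbf v_i^T\mathbf x)_{i\le m}$ with $x_D=1$. Hence there is a hyperplane $\mathcal V$ such that $s_i^*=0$ exactly when $\mathbf v_i\in\mathcal V$.

Suppose the weights are shifted to have mean zero on the support. The active atoms then cancel in the expectation of $\sum_iw_i\mathbf v_i\mathbf v_i^T$, whatever their amplitudes. Directions in which this indefinite form is small expose active atoms, which can be set aside. Since the amplitudes may span many scales, we repeat this step about $D\log m$ times and renormalize the vectors each time. The difficulty is that all rounds use the same weights. We add noise in such a way that the process reveals very little about a weight until its index is set aside.

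For the renormalization we use [11, Theorem 1.4]. Given a nonempty set $U$ of indices of nonzero vectors, a deterministic polynomial-time algorithm finds a subspace $\mathcal W$ of dimension $k\ge1$ and a linear bijection $\mathbf F:\mathcal W\to\mathbb R^k$ with the following property. For $I=\{i\in U:\mathbf v_i\in\mathcal W\}$ and $\mathbf u_i=\mathbf F\mathbf v_i/\|\mathbf F\mathbf v_i\|$,

$$|I|\ge\frac{k|U|}{D},\qquad \sum_{i\in I}\mathbf u_i\mathbf u_i^T\succeq\frac{|I|}{2k}\mathbf I_k\succeq\frac{|U|}{2D}\mathbf I_k. \tag{6}$$

That theorem is stated for distinct integer vectors, to which our case reduces by scaling.

**The filter.** Its input is a list $\mathbf v_1,\dots,\mathbf v_m\in\mathbb Q^D$ with weights in $[-1,1]$. Set

$$L=\lceil200\ln m\rceil,\quad \beta=\sqrt{D/m},\quad \varepsilon=10\beta L^2,\quad\theta=4\varepsilon,\quad T=16DL .$$

If $\varepsilon>1/10$, return the empty set. Otherwise, a *run* starts with the indices of the zero vectors in a set $J$ and all other indices in $U$. It performs the following round $T$ times, stopping early if $U$ is empty.

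1. Compute $I$ and the vectors $\mathbf u_i$ of (6), and put
$$\mathbf H=\beta\sum_{i\in I}(w_i-\theta)\mathbf u_i\mathbf u_i^T,\qquad \Phi=\operatorname{tr}e^{-\mathbf H},\qquad \mathbf B=\Phi^{-1/2}e^{-\mathbf H/2}.$$
2. Draw a standard Gaussian $z$ and put $y=\ln\Phi+z$.
3. *(Accepting round.)* If $y<-L$, move all of $I$ from $U$ to $J$.
4. *(Discarding round.)* Otherwise, draw $\omega$ uniformly from $(0,1)$, and draw two $L$ by $k$ standard Gaussian matrices $\mathbf G$ and $\mathbf G'$. Put
$$\mathbf Y=\omega^{-1/2}\mathbf{GB}+\mathbf G',$$
and discard from $U$ every $i\in I$ with $\|\mathbf Y\mathbf u_i\|^2>4L$.

All draws are independent. The filter makes $mL$ runs and returns the set $J$ for which $\sum_{i\notin J}w_i$ is smallest.

*Theorem 4:* Let $m\ge2$, let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb Q^D$, and let $\mathcal V$ be any subspace of $\mathbb R^D$. Let the weights be independent and lie in $[-1,1]$, with $\mu_i\le0$ whenever $\mathbf v_i\notin\mathcal V$. With probability at least $1-m^{-2}$, the filter returns a set $J$ such that

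$$\mathbf v_i\in\mathcal V\ \text{ for all } i\in J,\qquad\sum_{i\notin J}\mu_i\le K\triangleq115L^2\sqrt{mD}. \tag{7}$$

**The algorithm of Theorem 2.** For each $t\in\{0,1/m,\dots,1\}$, apply the filter with the weights $(w_i+t)/2$ to obtain a set $J_t$. If some solution of (1) vanishes on $J_t$, take one with the largest support as a candidate. Return the candidate with the smallest $\|\cdot\|_{0,\mathbf w}$, or $\mathbf s^0$ if there is no candidate.

A candidate is found as follows. Write the solutions that vanish on $J_t$ as $\mathbf p+\mathrm{span}(\mathbf h_1,\dots,\mathbf h_q)$, with $q\le d$. Each coordinate that is not identically zero on this set is a nonzero polynomial in $\lambda$ along the curve $\mathbf p+\sum_j\lambda^j\mathbf h_j$. Some $\lambda\in\{0,\dots,md\}$ avoids all the roots.

*Remark 4:* We analyze the rounds in exact arithmetic, but polynomially many bits suffice. Only the sets $U$ and $J$ pass from one round to the next, and $\|\mathbf H\|\le2m$. Every decision compares a threshold with a variable whose density is at most one (see (9) below). Polynomial precision therefore changes the law of a round by at most $m^{-20}$ in total variation, which the failure probability in Theorem 4 absorbs.

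## III. An Application Example

Sparse representation based classification, the application considered in [4], rests on the model that a class occupies a linear subspace. Theorem 4 allows such a class to be learned from unreliable labels, with no assumption on the angles between the class and the other data.

*Corollary 1:* Let $\mathcal V\subseteq\mathbb R^D$ be a subspace, and draw $m\ge2$ independent samples from any distribution $P$ on $\mathbb Q^D$. Each sample has a label in $\{0,1\}$ that indicates membership in $\mathcal V$ and is flipped independently with a known probability $\eta<1/2$. In time polynomial in the size of the data, one can find a subspace $\hat{\mathcal V}$ such that, with probability at least $1-1/m$,

$$\hat{\mathcal V}\subseteq\mathcal V,\qquad P(\mathcal V\setminus\hat{\mathcal V})=O\!\left(\frac{\ln^2m}{1-2\eta}\sqrt{\frac Dm}\right).$$

*Proof:* Let $w_i$ be the $i$th label minus $\eta$. Given the samples, its mean is $1-2\eta$ inside $\mathcal V$ and $0$ outside. Apply the filter, and let $\hat{\mathcal V}$ be the span of the samples indexed by $J$. By Theorem 4, $\hat{\mathcal V}\subseteq\mathcal V$, and at most $K/(1-2\eta)$ samples lie in $\mathcal V\setminus\hat{\mathcal V}$.

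The sets $\mathcal V\setminus\mathcal V'$, with $\mathcal V'$ a subspace, have VC dimension at most $D$, because a shattered set is linearly independent. So with probability at least $1-1/(2m)$, their empirical and true probabilities all differ by $O(\sqrt{(D+\ln m)/m})$ [20]. ∎

For fixed accuracy and noise level, the number of training vectors needed is thus nearly linear in the dimension.

## IV. Conclusion

For independent weights that are biased towards the true support and have a common mean on it, we showed that $P_{0,\mathbf w}$ can be solved in polynomial time for every dictionary under condition (5). Non-negative weights cannot replace the signed ones. Under the HPC conjecture, the support error (4) is optimal up to a factor $m^{o(1)}$ for $\gamma=1/3$.

The constants are large, and we make no claim about practical performance. Theorem 3 concerns the support error, and does not show that (5) is necessary for efficient exact recovery. It also remains open whether H2 or the logarithmic factors can be removed, and whether noise in $\mathbf b$ can be tolerated.

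## Appendix

*Lemma 1:* Assume H1 and let $D=d+1$. With probability at least $1-1/(2m)$, the following holds for every solution $\mathbf s$ of (1). If $\Delta$ is the symmetric difference of the supports of $\mathbf s$ and $\mathbf s^*$, then

$$\Big|\,\|\mathbf s\|_{0,\mathbf w}-\|\mathbf s^*\|_{0,\mathbf w}-\sum_{i\in\Delta}|\mu_i|\,\Big|\le\sqrt{2D|\Delta|\ln(4m)}. \tag{8}$$

*Proof:* The vectors $\mathbf v_i$ with $s_i=0$ span a space of dimension at most $d$, and this space contains no other $\mathbf v_i$. So the support is determined by at most $d$ indices, and there are at most $(m+1)^d$ supports.

For a fixed support, $\|\mathbf s\|_{0,\mathbf w}-\|\mathbf s^*\|_{0,\mathbf w}$ is a sum of $|\Delta|$ independent terms $\pm w_i$ with means $|\mu_i|$. By Hoeffding's inequality, (8) fails with probability at most $2(4m)^{-D}$. A union bound completes the proof. ∎

*Proof of Theorem 1:* For a minimizer, (8) gives $\gamma|\Delta|\le\sqrt{2D|\Delta|\ln(4m)}$, which is the stated bound. Uniqueness follows from (3). ∎

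Lemmas 2–5 concern one run of the filter with $\varepsilon\le1/10$. In this case $DL^4\le m/10^4$, so $\beta\le1/4$ and $L,T\le m$. Also $e^{-L/11}\le m^{-18}$. In Lemmas 2–4 the weights are fixed.

For $i\in I$, put $\rho_i=\|\mathbf B\mathbf u_i\|^2$. Since $\|\mathbf B\|_F=1$, we have $\rho_i\le1$. In a discarding round, given the past, $y$ and $\omega$, the vector $\mathbf{Yu}_i$ is centered Gaussian with covariance $(1+\rho_i/\omega)\mathbf I_L$. Thus

$$\|\mathbf Y\mathbf u_i\|^2=(1+\rho_i/\omega)\,\chi, \tag{9}$$

where $\chi$ is chi-square with $L$ degrees of freedom and is independent of $\omega$. By Chernoff's bound, each of the events $\chi\le L/2$ and $\chi>2L$ has probability at most $e^{-L/11}$.

*Lemma 2:* There is $c\in[1/8,1]$, depending only on $L$, with the following property. In a discarding round, given the past and $y$, each $i\in I$ is discarded with probability between $c\rho_i$ and $c\rho_i+m^{-18}$.

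*Proof:* If $\chi\le2L$, then by (9) the index is discarded exactly when $\omega<\rho_i\chi/(4L-\chi)$, and this bound is at most one. So we may take

$$c=\mathbb E\Big[\frac{\chi}{4L-\chi}\mathbf 1\{\chi\le2L\}\Big].$$

The ratio is at most $1$ for $\chi\le 2L$. It is at least $1/7$ for $L/2<\chi\le2L$, an event of probability at least $7/8$. ∎

*Lemma 3:* Fix $U$ and $i\in I$. Replace $w_i$ by another value in $[-1,1]$, and denote the new quantities by primes. Then

$$\|\mathbf B-\mathbf B'\|_F\le4\beta\sqrt{\rho_i},\qquad|\ln\Phi-\ln\Phi'|\le8\beta\sqrt{\rho_i}.$$

*Proof:* Write $\mathbf u=\mathbf u_i$, $\mathbf E=e^{-\mathbf H/2}$ and $\mathbf E'=e^{-\mathbf H'/2}$. We have $\mathbf H'-\mathbf H=\sigma\mathbf{uu}^T$ with $|\sigma|\le2\beta$. Let $(\mathbf p_a,h_a)$ and $(\mathbf q_b,h'_b)$ be orthonormal eigensystems of $\mathbf H$ and $\mathbf H'$. Then

$$\mathbf p_a^T(\mathbf E-\mathbf E')\mathbf q_b=(e^{-h_a/2}-e^{-h_b'/2})\,\mathbf p_a^T\mathbf q_b,\qquad (h_b'-h_a)\,\mathbf p_a^T\mathbf q_b=\sigma(\mathbf p_a^T\mathbf u)(\mathbf q_b^T\mathbf u).$$

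The inequality $|e^x-e^{x'}|\le|x-x'|(e^x+e^{x'})/2$ gives

$$|\mathbf p_a^T(\mathbf E-\mathbf E')\mathbf q_b|\le\frac\beta2\big(e^{-h_a/2}+e^{-h_b'/2}\big)|\mathbf p_a^T\mathbf u|\,|\mathbf q_b^T\mathbf u|.$$

Taking Euclidean norms over $(a,b)$,

$$\|\mathbf E-\mathbf E'\|_F\le\frac\beta2\big(\|\mathbf{Eu}\|+\|\mathbf E'\mathbf u\|\big)\le\beta\|\mathbf{Eu}\|+\frac\beta2\|\mathbf E-\mathbf E'\|_F .$$

Hence $x\triangleq\|\mathbf E-\mathbf E'\|_F/\|\mathbf E\|_F\le2\beta\sqrt{\rho_i}\le1/2$. Since $\mathbf B=\mathbf E/\|\mathbf E\|_F$ and $\Phi=\|\mathbf E\|_F^2$, we get $\|\mathbf B-\mathbf B'\|_F\le2x$ and $|\ln\Phi-\ln\Phi'|\le4x$. ∎

The *record* of a round consists of $y$ and, if the round is discarding, of $\omega$, $\mathbf G$ and $\mathbf Y$. The records of the first $j$ rounds determine the current sets $U$ and $J$ without reference to $\mathbf w$. The next lemma is the key step: the parameter $\varepsilon$ in it covers the whole run, and not only one round.

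*Lemma 4:* Let $\mathbf w,\mathbf w'\in[-1,1]^m$ differ only in coordinate $i$, and let $j\le T$. Let $\varphi\in[0,1]$ be a function of the first $j$ records that vanishes whenever $i$ is discarded in these rounds. Then

$$\mathbb E_{\mathbf w}\varphi\le e^{\varepsilon}\,\mathbb E_{\mathbf w'}\varphi+m^{-16}.$$

*Proof:* Reveal each record in the order $y,\omega,\mathbf G,\mathbf Y$. The laws of $\omega$ and $\mathbf G$ do not depend on the weights. Given what precedes it, each $y$ or $\mathbf Y$ is Gaussian with identity covariance, and only its mean depends on the weights.

Number these Gaussian observations by $a$. Let $\boldsymbol\delta_a$ be the mean under $\mathbf w$ minus the mean under $\mathbf w'$, and let $\mathbf g_a$ be the observation minus its mean under $\mathbf w$. The log-likelihood ratio of the records is

$$\ell=M+Q/2,\qquad M=\sum_a\langle\boldsymbol\delta_a,\mathbf g_a\rangle,\qquad Q=\sum_a\|\boldsymbol\delta_a\|^2 .$$

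All probabilities below are taken under $\mathbf w$. Let $\mathcal S$ be the event that $i$ is not discarded in the first $j$ rounds. Since $\mathbb E_{\mathbf w}[\varphi\mathbf 1\{\ell\le\varepsilon\}]\le e^\varepsilon\mathbb E_{\mathbf w'}\varphi$, it suffices to prove that $\Pr(\mathcal S,\ \ell>\varepsilon)\le m^{-16}$.

*Step 1.* Call a discarding round *relevant* if $i\in I$, and put $X=\rho_i/\omega$ in such a round. By (9), if $X>7$ and $\chi>L/2$, then $i$ is discarded. So, outside an event of probability $Tm^{-18}$, the event $\mathcal S$ implies that $X\le7$ in all relevant rounds.

Given the past and $y$, the variable $X$ has density $\rho_i/x^2$ on $[\rho_i,\infty)$. Put $\tilde X=X\mathbf 1\{X\ge1/m\}$. Using $e^x\le1+2x$ on $[0,1]$ and $L\ge14\ln(7m)$, we obtain the conditional bound

$$\mathbb E\big[e^{\tilde X/L}\mathbf 1\{X\le7\}\big]\le1-\frac{\rho_i}7+\frac2L\int_{1/m}^7\frac{\rho_i}{x}\,dx\le1 .$$

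The product of the factors $e^{\tilde X/L}\mathbf 1\{X\le7\}$ over the relevant rounds is therefore a supermartingale. Hence the probability that all $X\le7$ and $\sum\tilde X>L^2$ is at most $e^{-L}$. The terms with $X<1/m$ add up to at most $T/m\le1$. So on $\mathcal S$, outside these two exceptional events,

$$\sum X\le L^2+1 .$$

*Step 2.* Rounds with $i\notin I$ contribute nothing to $Q$. At most one accepting round has $i\in I$, and by Lemma 3 it contributes at most $64\beta^2$. In a relevant round, $y$ contributes at most $64\beta^2\rho_i\le64\beta^2X$, and $\mathbf Y$ contributes $\|\mathbf G(\mathbf B-\mathbf B')\|_F^2/\omega$.

By the singular value decomposition, $\|\mathbf G(\mathbf B-\mathbf B')\|_F^2=R\,\|\mathbf B-\mathbf B'\|_F^2$, where $R$ is a convex combination of chi-square variables with $L$ degrees of freedom. Convexity gives $\mathbb E\,e^{R/4}\le2^{L/2}$, so $\Pr(R>4L)\le e^{-L/2}$. By Lemma 3, outside an event of probability $Te^{-L/2}$, every such $\mathbf Y$ contributes at most $64L\beta^2X$. On $\mathcal S$, outside the three exceptional events, we conclude that

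$$Q\le64\beta^2(L+1)(L^2+2)\le100\beta^2L^3=\varepsilon^2/L .$$

*Step 3.* Each $\boldsymbol\delta_a$ is determined before $\mathbf g_a$ is drawn, so $\mathbb E\exp(\lambda M-\lambda^2Q/2)=1$ for every $\lambda$. Take $\lambda=L/(2\varepsilon)$. If $\ell>\varepsilon$ and $Q\le\varepsilon^2/L$, then $M>\varepsilon/2$, and the exponent exceeds $L/8$. This has probability at most $e^{-L/8}$. Altogether,

$$\Pr(\mathcal S,\ \ell>\varepsilon)\le Tm^{-18}+e^{-L}+Te^{-L/2}+e^{-L/8}\le m^{-16}.\qquad∎$$

*Lemma 5:* Let the weights be independent and lie in $[-1,1]$, and let $j\le T$. Let $a_1,\dots,a_m\in[0,1]$ be functions of the first $j$ records, with $a_i=0$ whenever $i$ is discarded in these rounds. Then

$$S\triangleq\sum_ia_i(w_i-\mu_i-\theta)\quad\text{satisfies}\quad\Pr(S\ge L/\varepsilon)\le m^{-15}.$$

*Proof:* Let $f(x)=\min(1,e^{\varepsilon x-L})$. Fix $i$ and all weights other than $w_i$. Let $g(x)$ be the expectation of $a_if(S)$ when $w_i=x$, and let $g_0$ be the infimum of $g$ on $[-1,1]$.

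For fixed records, changing $w_i$ changes $S$ by at most $2$, and hence changes $f(S)$ by a factor of at most $e^{2\varepsilon}$. Together with Lemma 4, this gives $g(x)\le e^{3\varepsilon}g(x')+2m^{-16}$ for all $x,x'\in[-1,1]$. Since $e^{3\varepsilon}-1\le\theta$, we have

$$0\le g-g_0\le\theta g_0+2m^{-16}.$$

Using $\mathbb E|w_i-\mu_i|\le1$, it follows that

$$\mathbb E[(w_i-\mu_i-\theta)g(w_i)]\le\mathbb E[(w_i-\mu_i)(g(w_i)-g_0)]-\theta g_0\le2m^{-16}.$$

Averaging over the other weights and summing over $i$ gives $\mathbb E[Sf(S)]\le2m^{-15}$. On the other hand, for every real $x$,

$$xf(x)\ge\frac L\varepsilon\mathbf 1\{x\ge L/\varepsilon\}-\frac{e^{-L}}\varepsilon .$$

Therefore $\Pr(S\ge L/\varepsilon)\le(2\varepsilon m^{-15}+e^{-L})/L\le m^{-15}$. ∎

*Proof of Theorem 4:* If $\varepsilon>1/10$, then $K>m$ and the empty set satisfies (7). So assume $\varepsilon\le1/10$.

*1) Only vectors of $\mathcal V$ are accepted.* Consider a fixed round of a run. Suppose that some $\mathbf v_i$ with $i\in I$ is outside $\mathcal V$. Choose, as a function of $U$, a unit vector $\mathbf e\in\mathbb R^k$ orthogonal to $\mathbf F(\mathcal W\cap\mathcal V)$, and put $a_i=(\mathbf e^T\mathbf u_i)^2$ for $i\in I$. In all other cases put $a_i=0$.

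These coefficients depend only on earlier records, and $a_i\mu_i\le0$ for every $i$. By Lemma 5, except with probability $m^{-15}$,

$$\mathbf e^T\mathbf H\mathbf e\le\beta\sum_ia_i(w_i-\mu_i-\theta)\le\beta L/\varepsilon\le1 .$$

Then $\mathbf H$ has an eigenvalue at most $1$, so $\ln\Phi\ge-1$. Acceptance now requires $z<1-L$, which has probability at most $e^{-L}$. Summing over the rounds, a run accepts a vector outside $\mathcal V$ with probability at most $2m^{-14}$.

*2) Little weight is left outside $J$.* In this part, fix any $\mathbf w\in[-1,1]^m$. By (6), an accepting round removes at least $|U|/D$ indices from $U$. By Lemma 2 and (6), a discarding round removes on average at least

$$c\sum_{i\in I}\rho_i=c\operatorname{tr}\Big(\mathbf B^2\sum_{i\in I}\mathbf u_i\mathbf u_i^T\Big)\ge\frac{|U|}{16D}.$$

So the expected size of $U$ at the end of a run is at most $me^{-L}$.

The eigenvalues $\pi_a$ of $\mathbf B^2=e^{-\mathbf H}/\Phi$ form a probability vector. In a discarding round we have $-\ln\Phi\le L+|z|$, and hence

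$$\beta\sum_{i\in I}(w_i-\theta)\rho_i=\operatorname{tr}(\mathbf{HB}^2)=-\sum_a\pi_a\ln\pi_a-\ln\Phi\le\ln D+L+|z| .$$

By Lemma 2, the sum of $w_i-\theta$ over the indices discarded in any one round has expectation at most $2L/\beta+m^{-17}$. Therefore, for one run,

$$\mathbb E\sum_{i\notin J}w_i\le\theta m+T\Big(\frac{2L}\beta+m^{-17}\Big)+me^{-L}\le K_0\triangleq73L^2\sqrt{mD}.$$

Note that $K_0\le m$. Apply Markov's inequality to the non-negative variable $m+\sum_{i\notin J}w_i$. It shows that a run has $\sum_{i\notin J}w_i\le K_0+1$ with probability at least $1/(3m)$. The best of the $mL$ runs therefore has this property except with probability $e^{-L/3}$.

*3) From weights to means.* Apply Lemma 5 with $a_i=\mathbf 1\{i\in J\}$. Except with probability $m^{-15}$, a given run has

$$\sum_{i\in J}(w_i-\mu_i)\le\theta m+L/\varepsilon .$$

By Hoeffding's inequality, $\sum_{i=1}^m(w_i-\mu_i)\ge-\sqrt{2mL}$ except with probability $e^{-L}$. There are at most $m^2$ runs, so all the exceptional events together have probability at most $m^{-10}$. Outside them, the returned set indexes only vectors of $\mathcal V$, and

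$$\sum_{i\notin J}\mu_i\le K_0+1+\theta m+L/\varepsilon+\sqrt{2mL}\le115L^2\sqrt{mD}.\qquad∎$$

*Proof of Theorem 2:* Let $-a$ be the common mean in H2, with $a=1$ if $\mathbf s^*=\mathbf 0$. Let $t$ be the largest grid point not exceeding $a$. The weight $(w_i+t)/2$ has mean in $(-1/(2m),0]$ on the support of $\mathbf s^*$, and mean at least $\mu_i/2$ elsewhere. With probability at least $1-1/m$, the conclusions of Lemma 1 and of Theorem 4 for this $t$ both hold. Then $\mathbf s^*$ vanishes on $J_t$, and

$$\sum_{i\notin J_t,\ s_i^*=0}\mu_i\le2K+1 .$$

So the candidate $\mathbf s^t$ exists, and its support contains that of $\mathbf s^*$ and avoids $J_t$. Put $K_1=\sqrt{2Dm\ln(4m)}$. Applying (8) to $\hat{\mathbf s}$ and to $\mathbf s^t$,

$$\gamma\,\mathrm{dist}(\hat{\mathbf s},\mathbf s^*)-K_1\le\|\hat{\mathbf s}\|_{0,\mathbf w}-\|\mathbf s^*\|_{0,\mathbf w}\le\|\mathbf s^t\|_{0,\mathbf w}-\|\mathbf s^*\|_{0,\mathbf w}\le2K+1+K_1 .$$

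Since $D\le2d$, this proves (4). The same inequalities hold with any solution of $P_{0,\mathbf w}$ in place of $\hat{\mathbf s}$. Under (5), inequality (3) then forces $\hat{\mathbf s}$ and all these solutions to equal $\mathbf s^*$. The algorithm performs polynomially many rounds, each in polynomial time. ∎

*Proof of Theorem 3:* Suppose that such an algorithm exists. Fix an integer $r>\max(4,1/\alpha,2/\zeta)$, and for large $N$ put

$$M=\binom Nr,\quad\kappa=\lfloor N^{1/2-1/r}\rfloor,\quad k_0=\binom\kappa r=\Theta(N^{r/2-1}),\quad q=\big\lceil(M^\alpha/N)^{1/(1-\alpha)}\big\rceil .$$

Consider the injective map that sends $\mathbf x\in\mathbb R^N$ to $(\sum_{j\in e}x_j)_e\in\mathbb R^M$, where $e$ ranges over the $r$-sets. Let $\mathbf A$ be a rational matrix of full row rank whose null space is the direct sum of $q$ copies of the image of this map, and let $\mathbf b=\mathbf 0$. Then $m=qM$ and $d=qN$ are polynomial in $N$, and $m^\alpha\le d\le2m^\alpha$. Moreover,

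$$\frac{m^{-\zeta}\sqrt{md}}{qk_0}=O(N^{3/2-r\zeta})\to0. \tag{10}$$

Given a hypergraph to be tested, place it in a uniformly random one of the $q$ blocks. Fill the other blocks with independent hypergraphs that have planted cliques of size $\kappa$. Give an $r$-set the weight $1/3$ if it is an edge and $-1$ otherwise. Run the algorithm for its polynomial time bound. Answer "planted" if it returns a solution whose zero set in the tested block has at least $0.9k_0$ elements, at least 90% of which are edges.

Suppose first that the tested hypergraph has a planted clique. In each block, let $\mathbf x$ be $0$ on the clique and $1$ elsewhere. This defines a solution $\mathbf s^*$ whose zeros are exactly the $r$-sets inside the cliques. Given the cliques, H1 and H2 hold with $\gamma=1/3$. By (10), with probability at least $2/3$ the output has at most $qk_0/100$ support errors. In that case at least 90% of the blocks have at most $k_0/10$ errors, and each such block passes the test. The blocks are independent and identically distributed, so the position of the tested block is independent of the hypergraphs, the cliques and the output. The answer is therefore "planted" with probability at least $0.6$.

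Suppose now that nothing is planted in the tested hypergraph. As in Lemma 1, there are at most $(M+1)^N$ possible zero sets in its block. By Hoeffding's inequality, each passes the test with probability at most $e^{-k_0/4}$. Since $r\ge5$, we have $k_0/(N\ln N)\to\infty$. So the answer is "planted" with probability $o(1)$.

The two error probabilities add up to at most $0.4+o(1)$, which contradicts the HPC conjecture. ∎
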